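# Sharp Minimax Estimation in High-dimensional Quantile Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression with a tensor covariate becomes tractable when the coefficient has a Tucker decomposition with sparse factors. If the $k$th factor is $p_k\times r_k$ with $s_k$ nonzero entries, the existing bound on the squared error grows with the product $\prod_k s_k$. We show that the minimax rate is $\{\prod_k r_k+\sum_k s_k\log(ep_kr_k/s_k)\}/n$ for all ranks and sparsity levels. It is attained adaptively, with three moments of the covariates and no condition on the core or the singular values. For isotropic designs in the sparse regime, we also determine the exact minimax constant. Under the assumptions of the existing bound, a short sequence of convex programs attains the minimax rate when the ranks grow at most logarithmically.

**Keywords:** Exponential weights, Minimax constant, Quantile regression, Sparsity, Tucker decomposition

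## 1. Introduction

Regression quantiles (Koenker and Bassett, 1978) describe a conditional distribution without any moment assumption on the response. Their theory for sparse coefficient vectors is well developed, see Belloni and Chernozhukov (2011). When the covariate is an image or another array of size $p_1\times\cdots\times p_K$, the coefficient is a tensor, and one hopes to gain from low rank as well as sparsity.

Lu et al. (2020) studied coefficients whose Tucker factors are orthonormal, with at most $s_1,\dots,s_K$ nonzero entries. They assumed sub-Gaussian covariates, a bounded core and a lower bound on the singular values. In its most favorable case, their Theorem 2 gives

$$\|\widehat{\mathcal A}-\mathcal A\|_F^2\le C\,\frac{s_1\cdots s_K\log(p\vee n)}{n},\qquad p=\prod_kp_k.\tag{1}$$

The lasso applied to the vectorized tensor already has this rate, so (1) shows no gain from low rank.

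More is known for mean regression. The closest work is Zhang et al. (2020), who treated Gaussian designs and errors. They found the exact constant for nonsparse tensors, and the optimal rate when each factor has few nonzero *rows*. That rate charges $r_k$ parameters for every nonzero row, which is too much under entrywise sparsity. Ahmed et al. (2020) analysed projected gradient descent for sparse Tucker regression. In completion problems, Klopp et al. (2019) and Zhang and Ng (2022) obtained minimax bounds for sparse factor models.

For the check loss, Shen et al. (2022) obtained optimal rates for low-rank tensors without sparsity under a Gaussian design, and Lu et al. (2023, 2024) studied convex regularizers. Song et al. (2026) considered robust losses under low tubal rank. Exact constants under sparsity are known for Gaussian vector models (Donoho et al., 1992; Su and Candès, 2016; Guo et al., 2024). None of these results determines the minimax rate or constant for the model behind (1).

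We settle the rate in general and the constant in the sparse regime. Our contributions are the following.

- We replace the numerator of (1) by $\prod_kr_k+\sum_ks_k\log(ep_kr_k/s_k)$, under weaker assumptions and without knowing the ranks or sparsity levels. A matching lower bound holds for every configuration.
- We show that the leading term is $2\tau(1-\tau)f_0^{-2}n^{-1}\sum_ks_k\log(p_kr_k/s_k)$, where $\tau$ is the quantile level and $f_0$ is the lower bound on the error density at zero. The constant 2 cannot be reduced.
- We give a polynomial-time algorithm with an additive rate under the assumptions of (1). Lu et al. (2020) left open the construction of an efficient algorithm with a convergence guarantee.

Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 describes what remains open. All proofs are in the appendix.

## 2. Models and estimation

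### 2.1 Preliminaries

We follow Kolda and Bader (2009) for tensor notation and fix the order $K\ge2$. The mode-$k$ matricization of $\mathcal B$ is $\mathcal B_{(k)}$, and $\mathrm{fold}_k$ is the inverse operation. We abbreviate $\mathcal G\times_1U_1\cdots\times_KU_K$ to $[\![\mathcal G;U_k]\!]$. For a matrix, $\|U\|_0$ counts the nonzero entries and $\|U\|_{2,1}$ sums the Euclidean norms of the rows.

We observe $n$ independent copies of $(\mathcal X,y)$, where

$$y=\langle\mathcal A,\mathcal X\rangle+\varepsilon,\qquad P(\varepsilon\le0\mid\mathcal X)=\tau\in(0,1).$$

Put $\psi(u)=\tau-I(u\le0)$, $\rho_\tau(u)=u\psi(u)$ and $v_\tau=\tau(1-\tau)$. Let $D_0=E\{\mathrm{vec}(\mathcal X)\mathrm{vec}(\mathcal X)^T\}$ and $\|\mathcal B\|_D^2=E\langle\mathcal B,\mathcal X\rangle^2$.

For integers $1\le r_k\le p_k$ and $r_k\le s_k\le p_kr_k$, define

$$\mathbb T(\mathbf r,\mathbf s)=\big\{[\![\mathcal G;U_k]\!]:\ \mathcal G\in\mathbb R^{r_1\times\cdots\times r_K},\ U_k\in\mathbb R^{p_k\times r_k},\ \|U_k\|_0\le s_k\big\}.$$

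Requiring also $U_k^TU_k=I$ gives the subclass $\mathbb T_\perp(\mathbf r,\mathbf s)$, which contains the parameter space of Lu et al. (2020). Write $r=\prod_kr_k$, $s=\prod_ks_k$ and

$$d=r+\sum_ks_k,\qquad H=\sum_ks_k\log\frac{p_kr_k}{s_k},\qquad\Psi=H+d.$$

A *pattern* $m$ consists of ranks $r_k$ and supports for the $U_k$, of sizes $s_k$. Let $d_m,H_m,\Psi_m$ be the corresponding quantities. The set $\mathbb T_m$ of tensors with this pattern is the image of $\mathbb R^{d_m}$ under a polynomial map of degree $K+1$. There are at most $\exp(H+\sum_ks_k)$ patterns with given $(\mathbf r,\mathbf s)$. Since $r_k\le s_k$,

$$\sum_me^{-H_m-2d_m}\le\Big(\sum_{j\ge1}je^{-j}\Big)^K\le1.\tag{2}$$

Every tensor has some pattern, and we set $\Psi(\mathcal B)=\min\{\Psi_m:\mathcal B\in\mathbb T_m\}$.

### 2.2 Adaptive sparse Tucker quantile regression

The first stage uses $n_0\le n$ observations. Define

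$$T(\mathcal B,\mathcal B')=\frac1{n_0}\sum_{i\le n_0}\psi(y_i-\langle\mathcal B,\mathcal X_i\rangle)\,\mathrm{sgn}\langle\mathcal B'-\mathcal B,\mathcal X_i\rangle,\qquad\mathrm{pen}(\mathcal B)=\lambda_0\sqrt{\frac{\Psi(\mathcal B)}{n_0}},$$

where $\lambda_0$ depends only on $K$ and is fixed in Appendix A.1. The pilot estimator $\widetilde{\mathcal A}$ minimizes

$$J(\mathcal B)=\max_{\mathcal B'}\{T(\mathcal B,\mathcal B')-\mathrm{pen}(\mathcal B')\}+\mathrm{pen}(\mathcal B).\tag{3}$$

The extrema exist because $T$ and pen take finitely many values. This criterion combines regression depth (Rousseeuw and Hubert, 1999; Gao, 2020) with the penalized pairwise comparisons of Baraud et al. (2017).

The second stage is a progressive mixture (Yang and Barron, 1999; Catoni, 2004; Juditsky et al., 2008) based on the asymmetric Laplace likelihood (Yu and Moyeed, 2001). We localize its prior at the pilot and clip the predictions.

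**Algorithm 1** (localized progressive mixture). The inputs are $\delta\in(0,1/2)$ and a lower bound $f_0$ for the error density at zero.

1. Compute $\widetilde{\mathcal A}$ with $n_0=\lceil\delta n\rceil$. Set $n_1=n-n_0$ and $\eta=(1-\delta)f_0/v_\tau$.
2. For each pattern $m$ and each $j\ge1$ with $R_j:=2^j/\sqrt n\le\delta^6$, take a maximal $\delta^2R_j$-separated subset $\mathbb N_{m,j}$ of $\{\mathcal B\in\mathbb T_m:\|\mathcal B-\widetilde{\mathcal A}\|_F\le R_j\}$.
3. Spread mass $2^{-j}e^{-H_m-2d_m}$ uniformly over each nonempty $\mathbb N_{m,j}$. Normalize the total to obtain a probability measure $\Pi_0$.
4. Let $h_{\mathcal B}(\mathcal X)=\langle\widetilde{\mathcal A},\mathcal X\rangle+\mathrm{clip}\langle\mathcal B-\widetilde{\mathcal A},\mathcal X\rangle$, where clip is projection onto $[-\delta^2,\delta^2]$. For $i=1,\dots,n_1$, set
$$\Pi_i(\mathcal B)\propto\Pi_{i-1}(\mathcal B)\exp\{-\eta\rho_\tau(y_{n_0+i}-h_{\mathcal B}(\mathcal X_{n_0+i}))\}.$$
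5. Return $\widehat{\mathcal A}=n_1^{-1}\sum_{i=0}^{n_1-1}\int\mathcal B\,d\Pi_i$.

### 2.3 Estimation by convex programming

Algorithm 1 searches over exponentially many patterns. When $(\mathbf r,\mathbf s)$ is known, we can instead linearize the Tucker model at the current iterate, as Zhang et al. (2020) and Luo and Zhang (2023) do for least squares. Let $q_k=\min(s_k,p_k)$.

**Algorithm 2** (shrinking convex programs). The inputs are $(\mathbf r,\mathbf s)$ and $\lambda,e_0,e_*>0$. Each objective is minimized to within $1/n$.

1. Let $\mathcal A^{(0)}$ minimize $n^{-1}\sum_i\rho_\tau(y_i-\langle\mathcal B,\mathcal X_i\rangle)+\lambda\|\mathrm{vec}(\mathcal B)\|_1$.
2. For $\ell=0,1,\dots$, while $e_\ell:=2^{-\ell}e_0>e_*$, do the following.
   - Form $M_k$ by keeping the $q_k$ rows of $\mathcal A^{(\ell)}_{(k)}$ of largest norm and zeroing the others. Let $U_k$ contain its leading $\min(r_k,\mathrm{rank}\,M_k)$ left singular vectors.
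   - Set $P_k=U_kU_k^T$ and $\mathcal B=[\![\mathcal A^{(\ell)};P_k]\!]$. Let the columns of $V_k$ be an orthonormal basis of the row space of $\mathcal B_{(k)}$.
   - With $\bar e=(4K+1)e_\ell$, let $\mathcal A^{(\ell+1)}$ minimize the average check loss over
$$\mathbb C_\ell=\Big\{\mathcal B+[\![\mathcal G;U_k]\!]+\sum_k\mathrm{fold}_k(Y_kV_k^T):\ \|\mathcal G\|_F\le\bar e,\ \|Y_k\|_F\le\bar e,\ \|Y_k\|_{2,1}\le\sqrt{2q_k}\,\bar e\Big\}.$$
3. Return the last iterate $\check{\mathcal A}$.

Apart from sorting and singular value decompositions, this uses only second-order cone programs of size polynomial in $n$ and $p$.

## 3. Theoretical properties

The upper bounds use the following conditions.

**C1.** The conditional density $f(\cdot\mid\mathcal X)$ of $\varepsilon$ is $L$-Lipschitz, and $f(0\mid\mathcal X)\ge f_0>0$.

**C2.** The eigenvalues of $D_0$ lie in $[\kappa^{-1},\kappa]$, and $E|\langle\mathcal B,\mathcal X\rangle|^3\le\kappa\|\mathcal B\|_F^3$ for all $\mathcal B$.

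Both follow from Conditions C1 and C6 of Lu et al. (2020). They allow heteroscedastic errors with no moments, and correlated, heavy-tailed covariates. Put $\sigma^2=\tau(1-\tau)/f_0^2$. Unless stated otherwise, constants depend only on $(K,\tau,f_0,L,\kappa)$.

**Theorem 1.** *Assume C1 and C2. There are positive constants $c,C,\delta_0$ such that the following hold for every $(\mathbf r,\mathbf s)$, every $\mathcal A\in\mathbb T(\mathbf r,\mathbf s)$ and every $t\ge1$.*

*(i) If $\Psi+t\le cn_0$, then with probability at least $1-e^{-t}$,*
$$\|\widetilde{\mathcal A}-\mathcal A\|_F^2\le C(\Psi+t)/n_0.$$

*(ii) If $\delta\le\delta_0$ and $\Psi+t\le c\delta^{13}n$, then with probability at least $1-2e^{-t}$,*
$$\|\widehat{\mathcal A}-\mathcal A\|_D^2\le\frac{\sigma^2}n\Big\{(2+C\delta)H+Cd\log\frac1\delta+\frac{Ct}\delta\Big\}.$$

With $n_0=n$, part (i) gives the rate $\Psi/n$ without knowledge of $\mathbf r$, $\mathbf s$ or $f_0$. Since $\Psi\le s\log p+(K+1)s$, this is never worse in order than (1).

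For a concrete comparison, take $p_k=p_0$, $r_k=r_0$ and $s_k=s_0$, with $r_0^K\le s_0\le\sqrt{p_0}$. Then $\Psi\asymp s_0\log p_0$. The numerator of (1) is at least $s_0^K\log p_0$. The row-sparse rate of Zhang et al. (2020) has numerator of order $s_0(r_0+\log p_0)$, which is also polynomially larger when $r_0$ is a power of $p_0$.

For the lower bound we assume $r_k^2\le r$ for all $k$. The multilinear rank of every tensor satisfies this, because $r_k\le\prod_{j\ne k}r_j$. Let $d^+=d+\sum_kr_k\log p_k$.

**Theorem 2.** *Let $\mathcal X$ have any distribution with $D_0=I$. Let $\varepsilon$ be independent of $\mathcal X$, with density $f_0\exp\{-f_0\rho_\tau(u)/v_\tau\}$. For every $n$ and every $(\mathbf r,\mathbf s)$ with $\max_kr_k^2\le r$, each estimator $\overline{\mathcal A}$ satisfies*

$$\sup_{\mathcal A\in\mathbb T_\perp(\mathbf r,\mathbf s)}P\Big(\|\overline{\mathcal A}-\mathcal A\|_F^2\ge\frac{c\sigma^2\Psi}n\Big)\ge\frac14,\tag{4}$$

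*and, for every $\delta\in(0,1)$,*

$$\sup_{\mathcal A\in\mathbb T_\perp(\mathbf r,\mathbf s)}P\Big(\|\overline{\mathcal A}-\mathcal A\|_F^2\ge\frac{\sigma^2}n\{(2-\delta)H-C_\delta d^+\}\Big)\ge1-\delta.\tag{5}$$

*Here $c>0$ depends only on $(K,\tau)$, and $C_\delta$ only on $(K,\tau,\delta)$.*

This error law satisfies C1 with $L=f_0^2/\min(\tau,1-\tau)$. Hence $\Psi/n$ is the minimax rate whenever $n\ge C\Psi$, with or without orthogonality. Taking $t=\sqrt H$ and letting $\delta\to0$ slowly in Theorem 1(ii) and (5) gives the constant.

**Corollary 1.** *Consider a sequence of problems satisfying C1 and C2 with fixed constants, $D_0=I$, $\max_kr_k^2\le r$, $H=o(n)$ and $d^+=o(H)$. If $\delta\to0$ sufficiently slowly, then uniformly over $\mathbb T(\mathbf r,\mathbf s)$, with probability tending to one,*

$$\|\widehat{\mathcal A}-\mathcal A\|_F^2\le(2+o(1))\frac{\tau(1-\tau)}{f_0^2\,n}\sum_ks_k\log\frac{p_kr_k}{s_k}.$$

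*Under the error law of Theorem 2, no estimator achieves this with a constant below 2, even on $\mathbb T_\perp(\mathbf r,\mathbf s)$.*

The condition $d^+=o(H)$ allows growing ranks. It holds in the example above whenever $s_0\to\infty$.

For Algorithm 2 we return to sub-Gaussian covariates.

**C3.** $E\exp(\langle\mathcal B,\mathcal X\rangle^2/\kappa)\le2$ whenever $\|\mathcal B\|_F=1$.

Let $\sigma_{\min}$ be the smallest nonzero singular value among the matricizations of $\mathcal A$. Put

$$q=\prod_kq_k\le s,\qquad\Phi=r+\sum_kq_k\{r_k+\log(ep_k/q_k)\}.$$

**Theorem 3.** *Assume C1–C3, and let $0\ne\mathcal A\in\mathbb T(\mathbf r,\mathbf s)$ and $t\ge1$. For suitable constants $C_1,C_2,C_3\ge1$, take*

$$\lambda=C_1\sqrt{(\log p+t)/n},\qquad e_0=C_2\lambda\sqrt q,\qquad e_*=C_3\sqrt{(\Phi+t)/n}.$$

*If $e_0\le c\min(1,\sigma_{\min})$, then Algorithm 2 stops after at most $\log_2n$ rounds, and $\|\check{\mathcal A}-\mathcal A\|_F^2\le C_3^2(\Phi+t)/n$ with probability at least $1-2e^{-t}$.*

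We have $\Phi\asymp\Psi$ if each mode satisfies $r_k\lesssim\log(ep_k/q_k)$ or $s_k\asymp p_kr_k$. In particular, Algorithm 2 is rate optimal for bounded ranks.

Its signal condition is already implied by the setting of Lu et al. (2020). If $\bar g$ bounds the core entries, the smallest singular value in mode $k$ satisfies $\sigma_{\min,k}\le\bar g\sqrt{r/r_k}$. Their assumption $d_n\lambda/\bar g=o(1)$ therefore forces $s\log(p\vee n)/n=o(\sigma_{\min}^2)$, and their bound tends to zero only if $s\log(p\vee n)=o(n)$. So Theorem 3 applies with $t=\log(p\vee n)$ whenever their theorem gives consistency.

## 4. Conclusion

The statistical cost of sparse Tucker quantile regression is the size of the core plus a sum of contributions from the modes. We have determined this cost for all ranks and sparsity levels, and its exact constant for sparse isotropic problems. The product of the sparsity levels appears only in the sample size condition of the efficient algorithm.

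Several questions remain. We do not know whether the rate $\Psi/n$ is attainable in polynomial time for large ranks or weak signals. The exact constant uses $f_0$ as an input, and we have not identified it when $d^+$ is comparable to $H$. Our results concern the estimators of Section 2, and we make no new claim about the penalized estimator of Lu et al. (2020) or their ADMM iterates.

## Appendix A.

The constants $c,C$ may differ between occurrences. Knight's identity (Knight, 1998) states that

$$\rho_\tau(\varepsilon-u)-\rho_\tau(\varepsilon)=-u\psi(\varepsilon)+\xi(u),\qquad\xi(u)=\int_0^u\{I(\varepsilon\le z)-I(\varepsilon\le0)\}\,dz.$$

Here $0\le\xi(u)\le|u|I(|\varepsilon|\le|u|)$. An $L$-Lipschitz density is bounded by $\sqrt L$. Thus, under C1, any function $u$ of $\mathcal X$ satisfies

$$\frac{f_0}2u^2-\frac L6|u|^3\le E\{\xi(u)\mid\mathcal X\}\le\frac{\sqrt L}2u^2,\qquad E\{\xi(u)^2\mid\mathcal X\}\le2\sqrt L|u|^3.\tag{6}$$

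Given $\mathcal X$, the variable $\psi(\varepsilon)$ has mean zero and variance $v_\tau$.

### A.1 Proof of Theorem 1

**Part (i).** Fix $m$ and let $\mathcal B$ range over $\mathbb T_m$. Each summand of $T(\mathcal A,\mathcal B)$ or $T(\mathcal B,\mathcal A)$ is a fixed function, bounded by one, of the signs of two polynomials in the $d_m$ parameters. These have degree at most $K+1$. The summand is thus a fixed linear combination of at most nine indicators.

If one of these indicator classes shatters $N\ge d_m$ points, Lemma 1 gives $2^N\le\{16e(K+1)N/d_m\}^{d_m}$. Its VC dimension is therefore at most $C_Kd_m$.

An indicator class of VC dimension $V\ge1$ has expected uniform deviation at most $C\sqrt{V/n_0}$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, with probability at least $1-e^{-z}$ both statistics are within $C_K\sqrt{d_m/n_0}+\sqrt{2z/n_0}$ of their means, uniformly on $\mathbb T_m$. The means are

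$$ET(\mathcal A,\mathcal B)=0,\qquad ET(\mathcal B,\mathcal A)=\mu(\mathcal B):=E\big|F(\langle\mathcal B-\mathcal A,\mathcal X\rangle\mid\mathcal X)-\tau\big|,$$

where $F$ is the conditional distribution function of $\varepsilon$.

Take $z=t+H_m+2d_m$, $\lambda_0=C_K+2$ and $w=\sqrt{2t/n_0}$. By (2), with probability at least $1-e^{-t}$, every tensor $\mathcal B$ satisfies

$$T(\mathcal A,\mathcal B)\le\mathrm{pen}(\mathcal B)+w,\qquad T(\mathcal B,\mathcal A)\ge\mu(\mathcal B)-\mathrm{pen}(\mathcal B)-w.$$

Choosing $\mathcal B'=\mathcal A$ in (3) then gives

$$\mu(\widetilde{\mathcal A})-\mathrm{pen}(\mathcal A)-w\le J(\widetilde{\mathcal A})\le J(\mathcal A)\le\mathrm{pen}(\mathcal A)+w.$$

Hence $\mu(\widetilde{\mathcal A})\le C\sqrt{(\Psi+t)/n_0}$.

By C1, $|F(u\mid\mathcal X)-\tau|\ge(f_0/2)\min(|u|,f_0/L)$. For $\|\Delta\|_F=1$, Hölder's inequality and C2 give

$$\kappa^{-1}\le(2\kappa)^{-1}+\kappa^{2/3}P\{\langle\Delta,\mathcal X\rangle^2\ge(2\kappa)^{-1}\}^{1/3}.$$

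Together these imply $\mu(\mathcal B)\ge c\min(\|\mathcal B-\mathcal A\|_F,1)$, which proves (i).

**Part (ii).** Let $C_0\ge1$ be a valid constant in (i). Let $R=R_j$, where $j\ge1$ is the least integer with $R_j^2\ge C_0(\Psi+t)/(\delta n)$. The sample size condition ensures that

$$R^2\le4C_0(\Psi+t)/(\delta n)\le\delta^{12}.\tag{7}$$

Condition on the pilot sample and work on the event $\|\widetilde{\mathcal A}-\mathcal A\|_F\le R$. Choose a pattern $m$ of type $(\mathbf r,\mathbf s)$ with $\mathcal A\in\mathbb T_m$. By maximality, some $\mathcal A^*\in\mathbb N_{m,j}$ has $\|\mathcal A^*-\mathcal A\|_F\le\delta^2R$.

We have $j\log2=\frac12\log(nR^2)\le\delta^2nR^2+\log(1/\delta)$. Lemma 2 and (2) therefore yield

$$\log\frac1{\Pi_0(\mathcal A^*)}\le H+Cd\log(1/\delta)+\delta^2nR^2.\tag{8}$$

*Step 1: expansion of the loss.* For $\mathcal B$ in the support of $\Pi_0$, put

$$\Delta=\mathcal B-\mathcal A,\qquad a_{\mathcal B}=\|\Delta\|_F+R\le3\delta^6,\qquad u_{\mathcal B}=h_{\mathcal B}(\mathcal X)-\langle\mathcal A,\mathcal X\rangle.$$

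Note that $\|\mathcal B-\widetilde{\mathcal A}\|_F\le a_{\mathcal B}$ and $(z-\mathrm{clip}\,z)^2\le|z|^3/\delta^2$. By C2,

$$\|u_{\mathcal B}-\langle\Delta,\mathcal X\rangle\|_{L_2}\le C\delta^2a_{\mathcal B},\qquad E|u_{\mathcal B}|^3\le Ca_{\mathcal B}^3\le C\delta^6a_{\mathcal B}^2.$$

In particular, $\|u_{\mathcal A^*}\|_{L_2}\le C\delta^2R$. Define $Z_{\mathcal B}=\rho_\tau(\varepsilon-u_{\mathcal B})-\rho_\tau(\varepsilon-u_{\mathcal A^*})$. Clipping gives $|Z_{\mathcal B}|\le2\delta^2$, and (6) gives

$$EZ_{\mathcal B}\ge\frac{f_0}2\|\Delta\|_D^2-C\delta^2a_{\mathcal B}^2,\qquad\|Z_{\mathcal B}+\psi(\varepsilon)\langle\Delta,\mathcal X\rangle\|_{L_2}\le C\delta^2a_{\mathcal B}.$$

The second bound implies $EZ_{\mathcal B}^2\le v_\tau\|\Delta\|_D^2+C\delta^2a_{\mathcal B}^2$.

Let $W_{\mathcal B}=e^{-\eta Z_{\mathcal B}}-1$. Taylor's formula gives $|W_{\mathcal B}+\eta Z_{\mathcal B}|\le C\delta^2|Z_{\mathcal B}|$ and $W_{\mathcal B}\le-\eta Z_{\mathcal B}+\frac12\eta^2(1+C\delta^2)Z_{\mathcal B}^2$. Since $f_0-\eta v_\tau=\delta f_0$, we obtain

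$$EW_{\mathcal B}\le-c\delta\|\Delta\|_F^2+C\delta^2a_{\mathcal B}^2,\qquad\|W_{\mathcal B}-\eta\psi(\varepsilon)\langle\Delta,\mathcal X\rangle\|_{L_2}\le C\delta^2a_{\mathcal B}.\tag{9}$$

*Step 2: one update.* Let $\Pi$ be any probability measure on the support of $\Pi_0$. Write $\bar{\mathcal B}$ for its mean and put $W=\int W_{\mathcal B}\,d\Pi$. By (9) and Minkowski's inequality,

$$\|W-\eta\psi(\varepsilon)\langle\bar{\mathcal B}-\mathcal A,\mathcal X\rangle\|_{L_2}\le C\delta^2\int a_{\mathcal B}\,d\Pi.$$

Since $\|\bar{\mathcal B}-\mathcal A\|_F\le\int a_{\mathcal B}\,d\Pi$, it follows that

$$EW^2\ge\eta^2v_\tau\|\bar{\mathcal B}-\mathcal A\|_D^2-C\delta^2\int a_{\mathcal B}^2\,d\Pi.$$

Also $|W|\le C\delta^2$, so for small $\delta_0$ we have $(1+W)^\delta\le1+\delta W-\frac12\delta(1-\delta)^2W^2$. With $\beta=(1-\delta)^4/(2\sigma^2)$,

$$E(1+W)^\delta\le1-\delta\beta\|\bar{\mathcal B}-\mathcal A\|_D^2+\delta\int\big(C\delta^2a_{\mathcal B}^2-c\delta\|\Delta\|_F^2\big)\,d\Pi.$$

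Because $a_{\mathcal B}^2\le2\|\Delta\|_F^2+2R^2$, the integrand is at most $C\delta^2R^2$ when $\delta_0$ is small. Thus

$$E(1+W)^\delta\le\exp\{-\delta\beta\|\bar{\mathcal B}-\mathcal A\|_D^2+C\delta^3R^2\}.\tag{10}$$

*Step 3: telescoping.* Let $W_i$ be $W$ evaluated at $\Pi_{i-1}$ and observation $n_0+i$. Let $\bar{\mathcal B}_i$ be the mean of $\Pi_i$. Applying (10) conditionally at each step shows that

$$\prod_{i=1}^{n_1}(1+W_i)^\delta\exp\{\delta\beta\|\bar{\mathcal B}_{i-1}-\mathcal A\|_D^2-C\delta^3R^2\}$$

has expectation at most one. It is therefore at most $e^t$ with probability at least $1-e^{-t}$. The update rule and $Z_{\mathcal A^*}=0$ give

$$\prod_i(1+W_i)=\int\exp\Big(-\eta\sum_iZ_{\mathcal B,i}\Big)d\Pi_0\ge\Pi_0(\mathcal A^*).$$

Taking logarithms and using convexity of $\|\cdot\|_D^2$,

$$\beta n_1\|\widehat{\mathcal A}-\mathcal A\|_D^2\le\log\frac1{\Pi_0(\mathcal A^*)}+\frac t\delta+C\delta^2nR^2.$$

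The claim follows from (7), (8) and $n_1\ge(1-2\delta)n$. ∎

**Remark 1.** The factor 2 has the same origin as in the Gaussian identity between mutual information and mean squared error (Guo et al., 2005). Here the terms involving the spread of $\Pi$ cancel to first order at $\eta=f_0/v_\tau$, although the working likelihood is misspecified.

### A.2 Proof of Theorem 2

*Step 1: embedding a linear model.* Since $r_k^2\le r$, a generic core has matricizations of full row rank. After a higher-order singular value decomposition (De Lathauwer et al., 2000), we obtain a core $\mathcal G$ with $\mathcal G_{(k)}\mathcal G_{(k)}^T=\Lambda_k^2$, where each $\Lambda_k$ is positive and diagonal. Let $\mathcal A_0$ be $\mathcal G$ padded with zeros.

Let $\mathcal E_{kij}$ be the tensor whose mode-$k$ matricization has only one nonzero row, in position $r_k+i$, equal to the normalized $j$th row of $(\mathcal A_0)_{(k)}$. These tensors are orthonormal. Different pairs $(k,i)$ give disjoint supports, and different $j$ give orthogonal rows.

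For $Y_k\in\mathbb R^{(p_k-r_k)\times r_k}$ and large $\theta$, set

$$V_k=\theta^{-1}Y_k\Lambda_k^{-1},\qquad U_k=\begin{pmatrix}(I-V_k^TV_k)^{1/2}\\V_k\end{pmatrix}.$$

Then $U_k^TU_k=I$, and as $\theta\to\infty$,

$$[\![\theta\mathcal G;U_k]\!]=\theta\mathcal A_0+\sum_{k,i,j}(Y_k)_{ij}\mathcal E_{kij}+O(\theta^{-1}).\tag{11}$$

Over a finite family of $(Y_k)$, the remainder vanishes uniformly. By Lemma 3(a) and Pinsker's inequality, so does its effect on the law of the data. The bounds in Lemma 3 do not depend on the offset $\theta\mathcal A_0$. They therefore transfer to $\mathbb T_\perp(\mathbf r,\mathbf s)$ with arbitrarily small loss, provided $\|U_k\|_0\le s_k$.

*Step 2: proof of (5).* The upper block of $U_k$ could use $r_k^2$ nonzero entries, which may exceed $s_k$. We avoid this by making it block diagonal.

Fix $\gamma\in(0,1/4)$ and take $M_0$ from Lemma 3(c). Write $H_k=s_k\log(p_kr_k/s_k)$. When $s_k\ge r_k/\gamma$, define

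$$b_k=\lfloor\gamma s_k/r_k\rfloor,\qquad g_k=\lceil r_k/b_k\rceil\le1+\frac{2r_k^2}{\gamma s_k}.$$

Then $s_k\log g_k\le2r/\gamma$. Call mode $k$ *active* if

$$s_k\ge r_k/\gamma,\qquad p_k\ge2r_k,\qquad p_kr_k/s_k\ge8g_kM_0.$$

For an inactive mode set $Y_k=0$. According to which condition fails first, $H_k$ is at most $\gamma^{-1}r_k\log p_k$, $2r$ or $s_k\log(8g_kM_0)$. In every case $H_k\le C_\gamma d^+$.

For an active mode, split the columns of $Y_k$ into $g_k$ groups of size at most $b_k$. Give each group its own set of $\lfloor(p_k-r_k)/g_k\rfloor\ge p_k/(4g_k)$ rows, and allow nonzero entries only there. Then $V_k^TV_k$ is block diagonal, so $\|U_k\|_0\le\|Y_k\|_0+r_kb_k$.

There are at least $p_kr_k/(4g_k)$ allowed positions. Among them choose $N_k$ disjoint cells of size $M_k$, where

$$N_k=s_k-r_kb_k\ge(1-\gamma)s_k,\qquad M_k=\Big\lfloor\frac{p_kr_k}{4g_ks_k}\Big\rfloor\ge\frac{p_kr_k}{8g_ks_k}\ge M_0.$$

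One nonzero entry per cell keeps $\|U_k\|_0\le s_k$. Moreover,

$$\sum_{k\text{ active}}N_k\log M_k\ge(1-\gamma)H-C_\gamma d^+.$$

Lemma 3(c) and Step 1, with $\gamma$ a small multiple of $\delta$, now give (5).

*Step 3: proof of (4).* We measure squared errors in units of $\sigma^2/n$. Each bound below holds with probability at least $1/4$.

Varying the core with coordinate factors fixed gives the bound $cr$, by Lemma 3(b).

If $s_k\le2r_k^2$, this already gives $cs_k$. Otherwise, vary $s_k-r_k^2\ge s_k/2$ fixed entries of $Y_k$ in (11). There is room because $s_k\le p_kr_k$, and Lemma 3(b) again gives $cs_k$.

Any tensor with $r_k$ nonzero entries on one mode-$k$ fiber lies in $\mathbb T_\perp(\mathbf r,\mathbf s)$. Apply Lemma 3(c) with $\gamma=1/5$ and $r_k$ cells of size $\lfloor p_k/r_k\rfloor$. This gives $cr_k\log(p_k/r_k)$ if the cell size is at least $M_0$. Otherwise that quantity is at most $Cr$ and is already covered.

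Since $r_k\log r_k\le r$, the largest of these bounds is at least $cd^+$. If $H\le2C_{1/2}d^+$, this proves (4). In the remaining case use (5) with $\delta=1/2$. ∎

**Remark 2.** For a fixed core, $\theta=1$ suffices for the lower bound in Corollary 1 when $H^2=o(n)$. Indeed, $\sum_k\|Y_k\|_F^2\le2\sigma^2H/n$ in Step 2. The remainder in (11) is then $O(H/n)$, and it contributes Kullback–Leibler divergence $O(H^2/n)$. In this regime, bounding the core and the singular values does not lower the constant.

### A.3 Proof of Theorem 3

Let $Q_n(\Delta)=n^{-1}\sum_i\{\rho_\tau(\varepsilon_i-\langle\Delta,\mathcal X_i\rangle)-\rho_\tau(\varepsilon_i)\}$ and $Q=EQ_n$. By (6) and C2, there is $c_0>0$ such that

$$c_0\|\Delta\|_F^2\le Q(\Delta)\le C\|\Delta\|_F^2\qquad\text{whenever }\|\Delta\|_F\le c_0.\tag{12}$$

*Step 1: initialization.* Consider the convex set $\{\|\Delta\|_F\le e_0,\ \|\mathrm{vec}(\Delta)\|_1\le4\sqrt qe_0\}$. Apply Lemma 4 to the signed coordinate tensors. For large $C_1$, it gives $|Q_n-Q|\le\lambda\sqrt qe_0$ on this set with probability at least $1-e^{-t}$.

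The tensor $\mathcal A$ has at most $q$ nonzero entries. On this set, moving from $\mathcal A$ to $\mathcal A+\Delta$ therefore increases the penalized objective by at least

$$c_0\|\Delta\|_F^2+\lambda\|\mathrm{vec}(\Delta)\|_1-3\lambda\sqrt qe_0.$$

If $C_2\ge4/c_0$, this is at least $\lambda\sqrt qe_0>1/n$ on the boundary. Convexity gives $\|\mathcal A^{(0)}-\mathcal A\|_F\le e_0$.

*Step 2: a feasible point near $\mathcal A$.* Suppose that $\|\mathcal A^{(\ell)}-\mathcal A\|_F\le e_\ell$. The matrix $\mathcal A_{(k)}$ has at most $q_k$ nonzero rows and rank at most $r_k$. Optimality of the two truncations gives $\|M_k-\mathcal A_{(k)}\|_F\le2e_\ell$ and $\|(I-P_k)M_k\|_F\le2e_\ell$. Hence $\|(I-P_k)\mathcal A_{(k)}\|_F\le4e_\ell$.

Let $O_k$ be the orthogonal projection that applies $P_j$ in each mode $j<k$, acting on the rows of a mode-$k$ matricization. Telescoping gives

$$\mathcal A-[\![\mathcal A;P_k]\!]=\sum_k\mathrm{fold}_k\{(I-P_k)\mathcal A_{(k)}O_k\}.\tag{13}$$

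It follows that $\|\mathcal B-\mathcal A\|_F\le\bar e$. Define

$$\mathcal A'=[\![\mathcal A;P_k]\!]+\sum_k\mathrm{fold}_k\{(I-P_k)\mathcal A_{(k)}V_kV_k^T\}.$$

Then $\mathcal A'\in\mathbb C_\ell$, with $\mathcal G=[\![\mathcal A-\mathcal B;U_k^T]\!]$ and $Y_k=(I-P_k)(\mathcal A-\mathcal B)_{(k)}V_k$. Both have Frobenius norm at most $\bar e$, and $Y_k$ has at most $2q_k$ nonzero rows.

Since $\mathcal B_{(k)}O_k=\mathcal B_{(k)}$, we have $V_k^TO_k=V_k^T$. By (13), the $k$th term of $\mathcal A-\mathcal A'$ has matricization

$$(I-P_k)\mathcal A_{(k)}(I-V_kV_k^T)O_k=(I-P_k)(\mathcal A-\mathcal B)_{(k)}\,\mathcal A_{(k)}^\dagger\,(\mathcal A-\mathcal B)_{(k)}(I-V_kV_k^T)O_k.$$

Here $\dagger$ is the pseudo-inverse, and we used $(I-P_k)\mathcal B_{(k)}=0$ and $\mathcal B_{(k)}(I-V_kV_k^T)=0$. We obtain a quadratic remainder bound of the type used by Luo and Zhang (2023),

$$\|\mathcal A'-\mathcal A\|_F\le K\bar e^2/\sigma_{\min}.\tag{14}$$

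*Step 3: a nonrandom set containing $\mathbb C_\ell-\mathcal A$.* Let $\mathbb S$ consist of the tensors in the Frobenius unit ball whose mode-$k$ matricization, for each $k$, has rank at most $2r_k$ and at most $2q_k$ nonzero rows. For feasible $\mathcal G$, both $\mathcal B-\mathcal A$ and $[\![\mathcal G;U_k]\!]$ lie in $\bar e\mathbb S$.

Sort the rows of a feasible $Y_k$ by norm, and split it into pieces $Y_{k,j}$ supported on $2q_k$ consecutive rows. Comparing each piece with the preceding one gives

$$\sum_j\|Y_{k,j}\|_F\le\|Y_k\|_F+\|Y_k\|_{2,1}/\sqrt{2q_k}\le2\bar e.$$

For $i\ne k$, the mode-$i$ fibers of $\mathrm{fold}_k(Y_{k,j}V_k^T)$ lie in the span of $U_i$. This tensor therefore belongs to $\|Y_{k,j}\|_F\,\mathbb S$. Hence $\mathbb C_\ell-\mathcal A\subset(2K+2)\bar e\,\mathrm{conv}(\mathbb S)$.

Every element of $\mathbb S$ has a core in the Frobenius unit ball and factors in the operator norm unit ball, each supported on at most $2q_k$ rows. The unit ball of an $N$-dimensional normed space lies in twice the convex hull of a $1/2$-net of size at most $5^N$. Apply this to the core and to each factor, for every choice of rows. By multilinearity, $\mathbb S\subset2^{K+1}\mathrm{conv}(\mathbb N)$ for a fixed subset $\mathbb N$ of the unit ball with $\log|\mathbb N|\le C\Phi$.

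*Step 4: contraction.* The number of rounds $\ell^*$ is deterministic. For $\ell<\ell^*$ put $j=\ell^*-\ell$, so that $e_\ell>2^{j-1}e_*$. Use Lemma 4 with $z=t+j$ and take a union bound. With probability at least $1-e^{-t}$, for every such $\ell$,

$$\sup_{Ce_\ell\,\mathrm{conv}(\mathbb N)}|Q_n-Q|\le Ce_\ell\sqrt{(\Phi+t+j)/n}\le Ce_\ell^2/C_3.$$

Compare $\mathcal A^{(\ell+1)}$ with the feasible point $\mathcal A'$. By Step 3, (12) and (14),

$$c_0\|\mathcal A^{(\ell+1)}-\mathcal A\|_F^2\le\frac{Ce_\ell^4}{\sigma_{\min}^2}+\frac{Ce_\ell^2}{C_3}+\frac1n\le\frac{c_0e_\ell^2}4,$$

provided $C_3$ is large and $c$ is small. Induction proves the error bound. The bound on $\ell^*$ follows from $e_0\le1$ and $e_*\ge n^{-1/2}$. ∎

Four lemmas remain. The first two serve Theorem 1, the third Theorem 2, and the fourth Theorem 3.

**Lemma 1** (Warren, 1968; Goldberg and Jerrum, 1995, Corollary 2.1). *If $M\ge N$, then $M$ real polynomials of degree at most $b\ge1$ in $N$ variables realize at most $(8ebM/N)^N$ sign vectors in $\{-1,0,1\}^M$.*

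**Lemma 2.** *Let $0<\gamma\le1$. A $\gamma R$-separated subset of $\mathbb T_m$ contained in a Frobenius ball of radius $R$ has at most $(C_K/\gamma)^{2d_m}$ points.*

The bound does not depend on the center of the ball, which is why Theorem 1 needs no condition on the core or the singular values. The proof uses the random extraction argument of Dudley (1978). Related covering bounds appear in Zhang and Kileel (2023).

**Proof.** Translate and rescale the points to $z_1,\dots,z_N$ in the unit ball. Put $a_i=(z_i,1)$. For $i\ne j$,

$$\|a_i\|^2\|a_j\|^2-\langle a_i,a_j\rangle^2\ge\|z_i-z_j\|^2\ge\gamma^2,\qquad\|a_i\|\|a_j\|\le2.$$

The angle between $a_i$ and $a_j$ is thus at least $\gamma/2$. A standard Gaussian linear functional gives them different signs with probability at least $\gamma/(2\pi)$. By a union bound, some $M=\lceil4\pi\gamma^{-1}\log N\rceil$ functionals separate all pairs.

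If $\log N\le d_m$, the claim holds. Otherwise $M\ge d_m$, and the functionals are polynomials of degree at most $K+1$ in the $d_m$ parameters. By Lemma 1, $x=N^{1/d_m}$ satisfies $x\le C_K\gamma^{-1}\log x\le C_K\gamma^{-1}\sqrt x$. Hence $x\le(C_K/\gamma)^2$. ∎

**Lemma 3.** *Assume the setting of Theorem 2. Let $\mathcal B_0$ be any tensor, and let the tensors denoted by $\mathcal E$ be orthonormal.*

*(a) Under $P_{\mathcal A}$, the log-likelihood ratio $\log(dP_{\mathcal A}/dP_{\mathcal A+\Delta})$ has mean at most $n\|\Delta\|_F^2/(2\sigma^2)$ and variance at most $n\|\Delta\|_F^2/(v_\tau\sigma^2)$.*

*(b) Let $\mathcal A=\mathcal B_0+\mu\sum_{j\le N}\omega_j\mathcal E_j$, with independent uniform signs $\omega_j$ and $\mu^2=\sigma^2/(16n)$. Every estimator has squared error at least $N\mu^2/8$ with probability at least $2/7$.*

*(c) For $\gamma\in(0,1/4)$ there is $M_0=M_0(\gamma,\tau)$ with the following property. Let $\mathcal A=\mathcal B_0+\sum_l\mu_l\mathcal E_{l,\omega_l}$, where the $\omega_l$ are independent and uniform on $\{1,\dots,M_l\}$, $M_l\ge M_0$, and $\mu_l^2=2(1-2\gamma)\sigma^2n^{-1}\log M_l$. Every estimator has squared error at least $(1-\gamma)^3\sum_l\mu_l^2$ with probability at least $1-\gamma$.*

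Part (b) is Assouad's argument. Part (c) uses the independent block prior familiar from Gaussian models, see Su and Candès (2016).

**Proof.** (a) The ratio equals $(f_0/v_\tau)\sum_i\{\rho_\tau(\varepsilon_i-\langle\Delta,\mathcal X_i\rangle)-\rho_\tau(\varepsilon_i)\}$. The density is bounded by $f_0$, so Knight's identity gives the bound on the mean. The variance bound holds because $\rho_\tau$ is 1-Lipschitz.

(b) By (a) and Pinsker's inequality, flipping one sign changes the law by at most $1/4$ in total variation. The sign of each estimated coordinate is therefore wrong with probability at least $3/8$. The fraction of wrong signs is then at least $1/8$ with probability at least $2/7$. Each wrong sign contributes at least $\mu^2$.

(c) Let $a_l$ be the vector with entries $\langle\overline{\mathcal A}-\mathcal B_0,\mathcal E_{l,j}\rangle$. Call cell $l$ *found* if $a_l$ is at distance less than $(1-\gamma)\mu_l$ from its true value. Put $S_l=\{j:a_{l,j}>\gamma\mu_l\}$ if $\|a_l\|\le2\mu_l$, and $S_l=\emptyset$ otherwise. Then $|S_l|\le4/\gamma^2$, and a found cell has $\omega_l\in S_l$.

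Condition on the other cells. Let $P_j$ be the law when $\omega_l=j$, and let $P_0$ be the law with cell $l$ removed. Split according to whether $dP_j/dP_0\le M_l^{1-\gamma}$. Part (a) and Chebyshev's inequality give

$$P_j(j\in S_l)\le M_l^{1-\gamma}P_0(j\in S_l)+\frac2{v_\tau\gamma^2\log M_l}.$$

Averaging over $j$, the cell is found with probability at most $4\gamma^{-2}M_l^{-\gamma}+2/(v_\tau\gamma^2\log M_l)$. This is at most $\gamma^2$ for large $M_0$. By Markov's inequality, with probability at least $1-\gamma$ the found cells carry at most a fraction $\gamma$ of $\sum_l\mu_l^2$. Every other cell contributes at least $(1-\gamma)^2\mu_l^2$. ∎

**Lemma 4.** *Assume C3. Let $\mathbb N$ be a finite subset of the Frobenius unit ball, $a>0$ and $z\ge1$. With probability at least $1-e^{-z}$,*

$$\sup_{\Delta\in a\,\mathrm{conv}(\mathbb N)}|Q_n(\Delta)-Q(\Delta)|\le Ca\sqrt{(\log|\mathbb N|+z)/n}.$$

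**Proof.** We argue as in Belloni and Chernozhukov (2011) and Lemma 1 of Lu et al. (2020). Call the supremum $Z$, and let $\omega_i$ be independent uniform signs. The loss increments are 1-Lipschitz and vanish at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), followed by C3, give for $\gamma>0$

$$Ee^{\gamma Z}\le E\exp\Big\{4\gamma a\max_{\mathcal B\in\mathbb N}\Big|\frac1n\sum_i\omega_i\langle\mathcal B,\mathcal X_i\rangle\Big|\Big\}\le2|\mathbb N|e^{C\gamma^2a^2/n}.$$

Apply Markov's inequality and optimize over $\gamma$. ∎
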